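# THE COST OF KALMAN ACCURACY: A THREE-HALVES LAW FOR BLACK-BOX FILTERING OF NONEXPANSIVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gradient filter needs three matrix-vector products per observation, while the Kalman filter propagates a covariance matrix. This paper finds the best worst-case error attainable at intermediate costs.

The systems considered are linear and Gaussian. Their transition and output matrices have norm at most one, the measurement noise is unit white noise, and the driving noise is white with variance $q\le1$. The matrices are accessible only through products with vectors. Errors are measured per coordinate in units of $\sqrt q$, and the Kalman error covariance is assumed to have norm at most $K\ge48$ in these units.

With an average of $k\ge4$ products per observation, the minimax error over all dimensions and horizons is of exact order $K+K^{3/2}/k$. If the transposed transition matrix is unavailable, it is of order $K^2$ for every such $k$, and the gradient filter is optimal up to a constant. The lower bounds cover nonlinear, randomized filters with unlimited memory, in dimensions polynomial in $k$ and the horizon. It is also shown that $\varepsilon^{-1}\sqrt K$ products per observation, apart from logarithms, bring the time-averaged error within a factor $1+\varepsilon$ of each system's own steady-state Kalman error.

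## I. INTRODUCTION

### A. PURPOSE

Frost and Brown [1] proposed gradient algorithms for estimation problems in which the Kalman filter [2] is too expensive. In Appendix I of his part of that report, Brown used such an algorithm as a state estimator. He could compare it with the Kalman filter only in scalar and drift-free cases, and he recommended the comparison for further study.

Behind that comparison lies a broader question: how much accuracy can any filter obtain from a given number of applications of the system matrices? This paper answers the question, up to absolute constants, under Brown's condition that the transition be nonexpansive and with white noises.

### B. THE PROBLEM

The state $\theta_n\in\mathbb R^p$ and the observations $y_n$ obey
$$\theta_{n+1}=F\theta_n+u_n,\qquad y_n=H\theta_n+v_n,\qquad\theta_0=0. \tag{1.1}$$
The noises $u_n\sim N(0,qI)$ and $v_n\sim N(0,I)$ are all independent. Throughout,
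$$0<q\le1,\qquad\mu=\sqrt q,\qquad K\ge48 .$$
The Kalman covariances $P_n=\operatorname{Cov}(\theta_n\mid y_0,\dots,y_{n-1})$ increase with $n$. Let $\mathcal S(K,q)$ be the class of systems, of all dimensions, for which
$$\|F\|\le1,\qquad\|H\|\le1,\qquad P:=\lim P_n\preceq K\mu I .$$
Note that $P\succeq qI$. The number $K$ acts as a condition number. For example, if $F=I$ and the least singular value of $H$ is $\sigma$, then $\|P\|/\mu$ is of order $1/\sigma$.

A *filter with budget $k$* knows $q$, $K$ and the dimensions. It reaches the system matrices only through products of $F$, $F^\top$, $H$ or $H^\top$ with vectors of its choice. It produces $\hat\theta_n$ from $y_0,\dots,y_{n-1}$, having used at most $kn$ products in all. It may be nonlinear and randomized, and its memory and other arithmetic are unrestricted. It is *adjoint-free* if it never uses $F^\top$. Its error over a horizon $T$ is
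$$\mathcal E_T=\frac1{pT}\sum_{n=1}^TE|\hat\theta_n-\theta_n|^2 .$$

Brown's *gradient filter*, with gain $\mu$, is adjoint-free and has budget 3:
$$\hat\theta_{n+1}=F\big[\hat\theta_n+\mu H^\top(y_n-H\hat\theta_n)\big]. \tag{1.2}$$

### C. APPROACH

For the upper bounds, (1.2) is used as a preconditioner in the least-squares problem on a window of past data. The resulting condition number grows only linearly with the length of the window.

For the main lower bound, the error of an arbitrary filter is represented by a matrix polynomial. Each product raises the degree of its determinant by at most two. A logarithmic integral of Bode's type then limits how much each product can reduce the error.

### D. CONTRIBUTIONS

The letters $c$ and $C$ denote positive absolute constants.

1. For every $k\ge4$,
$$c\mu\Big(K+\frac{K^{3/2}}k\Big)\le\inf_{\text{budget }k}\ \sup_{T}\ \sup_{\mathcal S(K,q)}\mathcal E_T\le C\mu\Big(K+\frac{K^{3/2}}k\Big) \tag{1.3}$$
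(Theorems 4.2 and 5.1).

2. Among adjoint-free filters the same minimax error is of order $\mu K^2$ for every $k\ge3$, and (1.2) attains this order (Theorems 4.1 and 5.2).

3. For $0<\varepsilon\le1$, a budget of $C\varepsilon^{-1}\sqrt K\log^2(K/q\varepsilon)$ gives $p\,\mathcal E_T\le(1+\varepsilon)\operatorname{tr}P$ on every system of the class (Theorem 4.3). By (1.3), the factor $\sqrt K$ is necessary.

## II. EARLIER METHODS AND BOUNDS

The recursion (1.2) is known in meteorology as nudging [3]. Recent error bounds for gradient filters appear in [4]. Running an observer back and forth over a window is the method of [5] and [6].

Least-squares estimation of a whole trajectory is called weak-constraint 4D-Var [7]. Fisher, Leutbecher and Kelly [8] proposed long windows as a substitute for the Kalman filter. The usual preconditioner is the prior covariance, and low-rank improvements of it are studied in [9]. Parametrizing a window problem through a stabilized recursion is an established device in predictive control [10] and moving-horizon estimation [11]. The square-root effect in Lemma 3.1 resembles that of SSOR preconditioning [12].

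Lower bounds on matrix-vector products for one linear equation go back to Nemirovsky [13]. Reductions of adaptive algorithms to Krylov polynomials by a random rotation are developed in [14] and [15], and Appendix B follows that idea. The difficulty of working without a transpose is studied in [15] and [16]. The three-halves exponent has an analogue in finite-sum optimization [17]. Lemma A.1 is a form of the classical Bernstein-Walsh inequality, used here as Poisson integrals are used in feedback theory [18].

A bound for one equation does not settle the filtering problem, because a filter can share its products among many observations. The determinant argument of Section V limits this sharing. To my knowledge, the tradeoff (1.3) has not been obtained before.

## III. THE ALGORITHM

### A. DERIVATION

Put $G=F(I-\mu H^\top H)$. Since $\mu\le1$ and $\|H\|\le1$,
$$|Gz|^2\le|z|^2-\mu|Hz|^2 . \tag{3.1}$$
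The error of (1.2) satisfies
$$e_{n+1}=Ge_n+\mu FH^\top v_n-u_n . \tag{3.2}$$
The noise in (3.2) has covariance at most $2qI$.

Consider a window of $t$ steps, with its times relabeled $0,\dots,t$. For a trajectory $z=(z_0,\dots,z_t)$ define the quadratic forms
$$\mathcal C[z]=\sum_{i<t}\Big(\frac{|z_{i+1}-Fz_i|^2}q+|Hz_i|^2\Big),\qquad\mathcal A[z]=\frac{|z_0|^2}s+\mathcal C[z],$$
$$\mathcal M[z]=\frac{|z_0|^2}s+\sum_{i<t}\frac{|z_{i+1}-Gz_i|^2}q .$$
The same letters denote their matrices. A *soft* window has $s=qt$. A *pinned* window has $s=0$, meaning that $\mathcal A$ and $\mathcal M$ are restricted to $z_0=0$ and their first terms are dropped.

Given a starting estimate $m$, let $z^*$ minimize
$$\Omega(z)=\frac{|z_0-m|^2}s+\sum_{i<t}\Big(\frac{|z_{i+1}-Fz_i|^2}q+|y_i-Hz_i|^2\Big),$$
with $z_0=m$ in the pinned case. Let $z^0$ be the trajectory of (1.2) started from $m$. For a polynomial $r(\lambda)=1-\lambda\tilde r(\lambda)$ of degree $L$, the *reanalysis* of the window is
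$$z^r=z^0-\tfrac12\tilde r(\mathcal M^{-1}\mathcal A)\mathcal M^{-1}\nabla\Omega(z^0)=z^*+r(\mathcal M^{-1}\mathcal A)(z^0-z^*). \tag{3.3}$$
Applying $\mathcal A$, or evaluating $\nabla\Omega$, takes $4t$ products. Applying $\mathcal M^{-1}$ takes a backward recursion with $G^\top$ and a forward recursion with $G$, or $6t$ products. Once $z^0$ is available, the reanalysis therefore costs at most $10Lt$ products.

### B. PRELIMINARIES

The errors $z^0-\theta$, $z^*-\theta$ and $z^r-\theta$ are linear functions of the starting error $e=m-\theta_0$ and the noises in the window.

Suppose for the moment that $e\sim N(0,sI)$, independently of those noises. We may take $m=0$. Then $z^*$ is the posterior mean and $\mathcal A^{-1}$ is the posterior covariance. Hence $z^*-\theta$ is independent of $z^0-z^*$, and (3.2) gives
$$\operatorname{Cov}(z^*-\theta)=\mathcal A^{-1},\qquad\operatorname{Cov}(z^0-z^*)\preceq\operatorname{Cov}(z^0-\theta)\preceq2\mathcal M^{-1}. \tag{3.4}$$

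If $z_0=0$, the minimum of the first $i$ terms of $\mathcal C[z]$ over $z_1,\dots,z_{i-1}$ is $z_i^\top P_i^{-1}z_i$. Therefore
$$|z_i|^2\le K\mu\,\mathcal C[z]\quad\text{whenever }z_0=0. \tag{3.5}$$

**Lemma 3.1.** For soft and pinned windows,
$$\tfrac12\mathcal M\preceq\mathcal A\preceq\Lambda\mathcal M,\qquad\Lambda=2+6\mu t .$$

*Remark.* The usual preconditioner has $F$ in place of $G$. On a soft window with $F=H=1$ its condition number is at least $1+(\mu t)^2$. This is seen by comparing a constant trajectory with one supported at time $t$.

**Proof of Lemma 3.1.** Put $\eta_i=z_{i+1}-Gz_i$. It differs from $z_{i+1}-Fz_i$ by a vector of squared length at most $q|Hz_i|^2$. Thus
$$\mathcal M[z]\le2\mathcal A[z],\qquad\mathcal A[z]\le2\mathcal M[z]+3\sum_{i<t}|Hz_i|^2 .$$
By (3.1), the map $\eta\mapsto(HG^i\eta)_{i\ge0}$ has norm at most $\mu^{-1/2}$. The trajectory is the sum of the responses to $z_0,\eta_0,\dots,\eta_{t-1}$. The Minkowski and Cauchy-Schwarz inequalities give
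$$\sum_{i<t}|Hz_i|^2\le\frac1\mu\Big(|z_0|+\sum_{i<t}|\eta_i|\Big)^2\le\frac{s+qt}\mu\,\mathcal M[z]\le2\mu t\,\mathcal M[z].\qquad\blacksquare$$

**Lemma 3.2.** On a soft window, $|z_t|^2\le6K\mu\,\mathcal A[z]$. Equivalently, the last diagonal block of $\mathcal A^{-1}$ is at most $6K\mu I$.

**Proof of Lemma 3.2.** Since $\|F\|\le1$, Cauchy-Schwarz gives $|z_i|^2\le2qt\,\mathcal A[z]$. Set $z_i'=(i/t)z_i$. Then
$$z'_{i+1}-Fz'_i=\frac it(z_{i+1}-Fz_i)+\frac{z_{i+1}}t,$$
so that
$$\mathcal C[z']\le2\mathcal C[z]+\frac2{qt^2}\sum_{i=1}^t|z_i|^2\le6\mathcal A[z].$$
Apply (3.5) to $z'$. ∎

From here on,
$$N=\lceil24K/\mu\rceil,\qquad\text{so that}\qquad24K\mu\le qN\le25K\mu .$$

**Lemma 3.3.** If $z$ minimizes $\mathcal C$ for a given $z_0$, then $|z_{i+1}|\le|z_i|$. Moreover $|z_{i+N}|^2\le|z_i|^2/24$ whenever $i+N\le t$.

**Proof of Lemma 3.3.** Dynamic programming gives $z_{i+1}=(I+qW_i)^{-1}Fz_i$, where $W_i\succeq0$ is the matrix of the remaining cost. This proves the first claim.

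A tail of a minimizer is again a minimizer, so take $i=0$ in the second claim. Put $\chi_j=\min(j/N,1)$. Minimality makes $z$ orthogonal to $\chi^2z$ in the form $\mathcal C$. Subtracting this inner product from $\mathcal C[\chi z]$ leaves
$$\mathcal C[\chi z]=\frac1q\sum_j(\chi_{j+1}-\chi_j)^2z_{j+1}^\top Fz_j\le\frac{|z_0|^2}{qN}.$$
Apply (3.5) to $\chi z$. ∎

## IV. PERFORMANCE OF THE ALGORITHM

### A. THE GRADIENT FILTER

**Theorem 4.1.** On $\mathcal S(K,q)$, the error covariance of (1.2), started from zero, is at most $900\mu K^2I$ at all times.

**Proof of Theorem 4.1.** For $z_i=G^ie$, (3.1) gives
$$\mathcal C[z]\le2\sum_{i<t}|Hz_i|^2\le\frac2\mu\big(|e|^2-|z_t|^2\big). \tag{4.1}$$
Lemma 3.2 with $t=N$ now yields
$$|z_N|^2\le\tfrac14|e|^2+12K\big(|e|^2-|z_N|^2\big).$$
Hence $\|G^N\|^2\le1-1/(18K)$. By (3.2), the covariance has norm at most
$$2q\sum_{i\ge0}\|G^i\|^2\le36qNK\le900\mu K^2 .\qquad\blacksquare$$

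### B. PERIODIC REANALYSIS

For a soft window of length $N$, take $L=\lceil\sqrt{\Lambda/2}\,\rceil\le9\sqrt K$. Use the classical polynomial of degree $L$ given by
$$r(\Lambda\sin^2\varphi)=\frac{\sin(2L+1)\varphi}{(2L+1)\sin\varphi}.$$
It satisfies $r(0)=1$ and $\lambda r(\lambda)^2\le\frac12$ on $[0,\Lambda]$.

For $k\ge4$ put
$$N'=\max\{N,\lceil10LN/(k-3)\rceil\}.$$
Run (1.2) from zero. At each positive multiple $n$ of $N'$, reanalyze the last $N$ steps, starting from $\hat\theta_{n-N}$, and replace $\hat\theta_n$ by $z_N^r$.

**Theorem 4.2.** This filter has budget $k$. On $\mathcal S(K,q)$ its error covariance is at most $C\mu(K+K^{3/2}/k)I$ at all times.

*Remark 1.* The filter is linear and deterministic. It stores $O(N)$ vectors and forms no matrices.

*Remark 2.* The work can be made uniform in time. Carry out each period's computation during the next period. Advance the result with $F$ at two steps per observation during the following period, and at one step per observation while it is in use. This takes at most $k+3$ products at every step and adds at most $3qN'I$ to the covariance.

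**Proof of Theorem 4.2.** The number of products up to time $n$ is at most $3n+10LN\lfloor n/N'\rfloor\le kn$.

Write the terminal error of a reanalysis as $\Psi e+\zeta$, where $\zeta$ depends only on the noises in the window. To bound $\Psi$ and $\operatorname{Cov}\zeta$, take $e\sim N(0,sI)$ as in (3.4). By Lemma 3.1 and the choice of $r$,
$$r(\mathcal M^{-1}\mathcal A)\,\mathcal M^{-1}\,r(\mathcal M^{-1}\mathcal A)^\top\preceq\tfrac12\mathcal A^{-1}.$$
Equations (3.3) and (3.4) then give $\operatorname{Cov}(z^r-\theta)\preceq2\mathcal A^{-1}$. Taking the last block and using Lemma 3.2,
$$s\Psi\Psi^\top+\operatorname{Cov}\zeta\preceq12K\mu I .$$
Since $s\ge24K\mu$, it follows that $\|\Psi\|^2\le\frac12$.

In the actual filter, the starting error is independent of the noises in the window. Each gradient step raises the norm of the covariance by at most $2q$. If this norm is $b$ just after one reanalysis, it is therefore at most
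$$\tfrac12(b+2qN')+12K\mu$$
just after the next. By induction $b\le24K\mu+2qN'$, and the norm never exceeds $24K\mu+4qN'$. Finally,
$$qN'\le25K\mu\,(1+360\sqrt K/k).\qquad\blacksquare$$

### C. APPROACH TO THE KALMAN ERROR

Theorem 4.2 is stated in terms of the largest eigenvalue of $P$. The Kalman error may be much smaller in most directions. Windows of many lengths recover this accuracy as well.

**Theorem 4.3.** Let $0<\varepsilon\le1$ and $\ell=\log(K/q\varepsilon)$. There is a randomized filter with budget $C\varepsilon^{-1}\sqrt K\,\ell^2$ such that
$$p\,\mathcal E_T\le(1+\varepsilon)\operatorname{tr}P$$
for every $T$ and every system in $\mathcal S(K,q)$.

**Proof of Theorem 4.3.**

*Construction.* Put $h=\lceil8/\varepsilon\rceil$. Choose a positive integer $\nu\le C\ell$ with
$$24^{-\nu}\cdot900\mu K^2\le\varepsilon q/4 .$$
If $h\ge\nu N$, set $J=0$ and $t_0=\nu N$. Otherwise let $J$ be the least integer with $h2^J\ge\nu N$, and set $t_J=2h2^J$. For $j<J$, draw $t_j$ once, uniformly from the integers in $(h2^j,2h2^j]$.

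At time $n$ define
$$b_j=2^j\lfloor n/2^j\rfloor,\qquad a_j=\max(0,b_j-t_j).$$
These times satisfy $a_{j+1}\le a_j\le b_{j+1}\le b_j$.

Level $j$ reanalyzes the pinned window $[a_j,b_j]$, and does so once in every $2^j$ steps. Its starting value $m_j$ is the value at time $a_j$ of the trajectory of level $j+1$. Level $J$ takes its starting value from (1.2). The output is the terminal value of level 0.

*Exact minimization.* Suppose first that every level uses $z^*$, and condition on the window lengths. Write
$$\bar\theta_{a|b}=E[\theta_a\mid y_0,\dots,y_{b-1}],\qquad\Delta(a,i)=E|\bar\theta_{a|i+1}-\bar\theta_{a|i}|^2 .$$
Martingale increments are orthogonal, so $\sum_{i\ge a}\Delta(a,i)\le\operatorname{tr}P$.

Let $d_j=m_j-\bar\theta_{a_j|b_j}$. If $d_j=0$, level $j$ returns exactly $\bar\theta_{\cdot|b_j}$. In general its deviation from that trajectory is the minimizer of $\mathcal C$ starting at $d_j$. By Lemma 3.3, the deviation is nowhere larger than $|d_j|$.

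For $j<J$, the value $m_j$ uses only observations before $b_{j+1}$. Consequently
$$E|d_j|^2=E|m_j-\bar\theta_{a_j|b_{j+1}}|^2+\sum_{b_{j+1}\le i<b_j}\Delta(a_j,i),$$
and the first term on the right is at most $E|d_{j+1}|^2$.

At the top level, Theorem 4.1 gives $E|d_J|^2\le900\mu K^2p$. If $a_J=0$, then $d_J=0$. Otherwise the top trajectory is read at least $\nu N$ steps after $a_J$, and Lemma 3.3 supplies a factor $24^{-\nu}$. Hence
$$E|\hat\theta_n-\theta_n|^2\le\Big(1+\frac\varepsilon4\Big)\operatorname{tr}P+\sum_{j<J}\ \sum_{b_{j+1}\le i<b_j}\Delta(a_j,i). \tag{4.2}$$

Sum (4.2) over $n\le T$ and average over the window lengths. Terms with $a_j=0$ vanish. At level $j$, an index $i$ determines $b_j$, which serves at most $2^j$ values of $n$. A given $a>0$ occurs as $a_j$ with probability at most $1/(h2^j)$, and it can be paired with $i$ only if
$$(h-1)2^j<i-a<2h2^j .$$
At most two levels satisfy this condition for a given pair $(a,i)$. The double sums therefore total at most $2T\operatorname{tr}P/h$. With exact minimization, then,
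$$p\,\mathcal E_T\le(1+\varepsilon/2)\operatorname{tr}P .$$

*Approximate minimization.* On each window use a Chebyshev polynomial with $r(0)=1$ and $|r|\le\delta$ on $[\frac12,\Lambda]$. Its degree is at most $C\sqrt\Lambda\log(2/\delta)$. Write $\|\cdot\|_2$ for the root mean square.

Split $z^0-z^*$ into the part due to the noises and the part due to the starting error $e$. By (3.4) and Lemma 3.1, the first part has $E\,\mathcal A[\cdot]\le2\Lambda tp$. By minimality and (4.1), the second has $\mathcal A[\cdot]\le2|e|^2/\mu$. Thus (3.5) gives, even when $e$ is correlated with the noises,
$$\|z_i^r-z_i^*\|_2\le\delta\sqrt{K\mu}\,\Big(\sqrt{2\Lambda tp}+\sqrt{2/\mu}\,\|e\|_2\Big). \tag{4.3}$$
Lemma 3.3, (3.4) and (3.5) also give
$$\|z_i^*-\theta_i\|_2\le\|e\|_2+\sqrt{K\mu p}.$$

Now $J\le C\ell$ and $t_j\le4\nu N$. So $\delta$ can be chosen with $\log(1/\delta)\le C\ell$ in such a way that (4.3) is at most $\varepsilon\sqrt{qp}/(8(J+1))$ whenever
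$$\|e\|_2\le30K\sqrt{\mu p}+2J\sqrt{K\mu p}.$$
Induction downward from level $J$ shows that every starting error obeys this last bound.

The exact maps from starting values to trajectory values are nonexpansive. The final output therefore moves by at most $\frac\varepsilon8\sqrt{\operatorname{tr}P}$ in root mean square. Since $(\sqrt{1+\varepsilon/2}+\varepsilon/8)^2\le1+\varepsilon$, the error bound follows.

*Cost.* Level $j$ uses on average at most $Ch\ell\sqrt{1+\mu t_j}$ products per step. The sum over the levels is at most
$$Ch\ell\big(J+1+\sqrt{\nu K}\big)\le C\varepsilon^{-1}\sqrt K\,\ell^2 .\qquad\blacksquare$$

## V. A WORST-CASE ANALYSIS

### A. RING SYSTEMS

Put
$$\alpha=\sqrt{12/K}\le\tfrac12,\qquad\tau=\lfloor K/8\mu\rfloor\ge K/10\mu,\qquad g=\lceil1/\mu\rceil\le\tau .$$
The state consists of blocks in $\mathbb R^D$: a *ring* $w^1,\dots,w^\tau$ and a *delay line* $f^1,\dots,f^g$. Thus $p\le2\tau D$. For $D\times D$ matrices $A$ and $B$, define
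$$F(w^1,\dots,w^\tau;\,f^1,\dots,f^g)=(Bw^\tau,w^1,\dots,w^{\tau-1};\,Aw^\tau,f^1,\dots,f^{g-1}).$$
The matrix $H$ reads the delay line.

**Lemma 5.1.** If $A^\top A+B^\top B\preceq I$ and $\|A^{-1}\|\le1/\alpha$, the ring system belongs to $\mathcal S(K,q)$.

**Proof of Lemma 5.1.** The norm conditions are immediate. Follow one block around the ring, together with the blocks that it sends into the delay line. The $\tau$ families obtained in this way are independent. At any time each has at most two members.

Fix a family and a time $n$. Let $n'\le n-g-1$ be the latest time at which its ring block was in position $\tau$, and let $w$ be the value of the block then. We have $n-n'\le2\tau$.

If $n'\le0$, then $w=0$ is known. Otherwise the block $Aw$ has been observed $g$ times. The mean $\bar y$ of these observations is $Aw$ plus noise of covariance at most $(1/g+qg)I\preceq3\mu I$.

Each present member of the family is a contraction applied to $w$, plus independent driving noise of covariance at most $2q\tau I$. Substituting $A^{-1}\bar y$ for $w$ estimates it with error covariance at most
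$$(3\mu/\alpha^2+2q\tau)I\preceq\tfrac12K\mu I .$$
The joint error covariance of two members is at most twice this bound. The Kalman covariance is no larger. ∎

### B. FILTERS WITH THE ADJOINT

**Theorem 5.1.** For every filter with budget $k\ge1$ and every $T\ge K^2/\mu$, there is a system in $\mathcal S(K,q)$, of dimension polynomial in $T$ and $k$, on which
$$\mathcal E_T\ge c\mu(K+K^{3/2}/k).$$

*Remark.* The dimension must grow with the horizon, since $2p$ products reveal $F$ and $H$ completely.

**Proof of Theorem 5.1.** At any time $n\ge\tau$, the block $w^j$ of a ring system contains $j$ noise terms that have affected no observation. Hence every filter has
$$\mathcal E_T\ge q\tau/8\ge\mu K/80 .$$
Let
$$\gamma=\frac12\log\frac{1+\alpha}{1-\alpha},$$
so that $\alpha\le\gamma\le2\alpha$. If $12\gamma k>1$, the bound just obtained proves the theorem. Otherwise set $n_0=\lfloor\tau/(12\gamma k)\rfloor$. Then $\tau\le n_0\le T/2$.

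*The random system.* Let $\omega$ be the probability measure on $\{\alpha\le|x|\le1\}$ defined in Appendix A. Take
$$A=OXO^\top,\qquad B=I-A^2 .$$
Here $O$ is Haar orthogonal, and $X$ is an independent diagonal matrix whose entries are independent with law $\omega$. Lemma 5.1 applies to every realization.

Tell the filter everything about the system except $A$. A product with $F$ or $F^\top$ can then be computed from two products with $A$. For $F^\top$, use $Bw+Af=w+A(f-Aw)$.

Lemma B.1 assigns a *symbol* $\rho(x)\in\mathbb R[x]^S$ to each vector in the run. Each noise block has its own coordinate, and multiplication by $A$ becomes multiplication by $x$.

*The error matrix.* Fix $n$ with $n_0\le n\le T$. Define a $\tau\times S$ matrix $\Pi$ as follows. Follow the block that is in position $j$ at time $n$ back through the last $n_0$ steps. Row $j$ of $\Pi$ has the entry $n_0^{-1/2}$ at the coordinates of the $n_0$ noise blocks added along the way, and zeros elsewhere. These rows are orthonormal.

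Let column $j$ of the $\tau\times\tau$ matrix $R(x)$ be $\Pi$ applied to the difference between the symbols of $w_n^j$ and of its estimate. This matrix has two properties.

(i) $R(0)=\sqrt{qn_0}\,I$. At $x=0$ the ring sends nothing into the delay line, so the symbol of every observation satisfies $\Pi\rho(0)=0$. By parts (ii) and (iii) of Lemma B.1, the same holds for every vector that the filter handles. Also $B$ becomes 1 at $x=0$, so the true block contributes $\sqrt{qn_0}$ times the $j$th unit vector.

(ii) $\deg\det R\le2n_0+2k_n$, where $k_n$ is the number of products used in the last $n_0$ steps. All symbols formed before those steps are annihilated by $\Pi$. During those steps the system multiplies by $x$ at most $2n_0$ times, and the filter at most $2k_n$ times. Lemma A.2 gives the claim.

*The bound.* Apply in turn the inequality of arithmetic and geometric means, Jensen's inequality and Lemma A.1:
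$$\int\|R\|_F^2\,d\omega\ge\tau\exp\Big(\frac2\tau\int\log|\det R|\,d\omega\Big)\ge\tau qn_0\exp\Big(-\frac{4\gamma(n_0+k_n)}\tau\Big). \tag{5.1}$$

There are at least $T/2$ admissible values of $n$, and $\sum_nk_n\le n_0kT$. The mean of $k_n$ over these values is therefore at most $2kn_0$. By convexity, the mean of the right side of (5.1) is at least $\tau qn_0e^{-1}$. This holds for every run of the filter.

On the event in Lemma B.1(iv), which has probability at least $\frac12$,
$$|\hat\theta_n-\theta_n|^2\ge\frac D2\int\|R\|_F^2\,d\omega .$$
The average of $\mathcal E_T$ over $A$ is thus at least $qn_0/48\ge c\mu K^{3/2}/k$. Some fixed $A$ has an error at least as large as this average. ∎

### C. FILTERS WITHOUT THE ADJOINT

**Theorem 5.2.** For every adjoint-free filter with budget $k\ge1$ and every $T\ge K^2/\mu$, there is a system in $\mathcal S(K,q)$, of dimension polynomial in $T$ and $k$, on which $\mathcal E_T\ge c\mu K^2$.

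**Proof of Theorem 5.2.** Take the ring system with
$$A=\alpha O,\qquad B=\sqrt{1-\alpha^2}\,I,$$
where $O$ is Haar orthogonal. Put $l=\lceil kT\rceil$ and $D=3l$.

Give the filter the vector $Ou$ for every noise block $u$ entering the ring, and give it all the other noise blocks. These data are independent of $O$ and determine the observations. Each ring block has the form $w=O^\top\xi$, with $\xi$ known to the filter.

A product with $F$ reveals one vector $O\psi$. We may assume that the filter makes exactly $l$ such products, with orthonormal arguments $\psi_i$. Given the earlier answers, $O\psi_i$ is uniform on the unit sphere orthogonal to them. Given all the answers, the mean of $w$ is $\sum_i\psi_i\,(O\psi_i)^\top\xi$. Its expected squared length is at most
$$\frac l{D-l}E|\xi|^2=\tfrac12E|w|^2 .$$
Every estimate of $w$ therefore has mean-square error at least $\frac12E|w|^2$.

Let $n_1=\tau\lfloor\alpha^{-2}\rfloor$. It lies between $K^2/240\mu$ and $T/2$. For $n\ge n_1$, the variance per coordinate of every ring block is at least
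$$qn_1(1-\alpha^2)^{1/\alpha^2}\ge qn_1/4 .$$
Averaging over times and coordinates gives $\mathcal E_T\ge qn_1/32$ for some fixed $O$. ∎

## VI. CONCLUSION

### A. SUMMARY OF RESULTS

On $\mathcal S(K,q)$, with unrestricted dimension and horizon, the worst-case errors per coordinate have the following orders.

| Filter | Error in units of $\sqrt q$ |
|---|---|
| Gradient filter | $K^2$ |
| Best adjoint-free filter, any budget $k\ge3$ | $K^2$ |
| Best filter with budget $k\ge4$ | $K+K^{3/2}/k$ |
| Kalman filter | $K$ |

One product per step beyond the three used by the gradient filter lowers the exponent from $2$ to $3/2$, provided that $F^\top$ is available. A budget of order $\sqrt K$ is necessary and sufficient to reach the order of the Kalman error.

### B. OTHER APPLICATIONS

The proofs of Theorems 4.1 and 4.2 apply to time-varying $F_n$ and $H_n$ of norm at most one, if $P_n\preceq K\mu I$ and past matrices can be applied again. Indeed, knowing the state at the start of a window can only reduce the Kalman covariance, so (3.5) remains valid. With $F_n=I$ and $H_n$ a prescribed row of regressors, (1.2) is the LMS algorithm.

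### C. RECOMMENDATIONS FOR FURTHER WORK

1. The dependence on $\varepsilon$ in Theorem 4.3 has not been shown to be optimal.
2. The corresponding law for expanding transitions, or for strongly anisotropic driving noise, is not determined here.
3. Reanalysis stores a window of vectors. The joint tradeoff among products, storage and error remains to be found.

## APPENDIX A. TWO LEMMAS ON POLYNOMIALS

Let $\varphi$ be uniform on $[0,2\pi]$ and put
$$W=\Big|\frac{1+\alpha}2+\frac{1-\alpha}2e^{i\varphi}\Big|^2 .$$
Let $\omega$ be the law of $\pm\alpha/\sqrt W$, with an independent fair sign. On $\alpha<|x|<1$ its density is
$$\frac{\alpha}{\pi|x|\sqrt{(x^2-\alpha^2)(1-x^2)}}\ge\frac\alpha\pi . \tag{A.1}$$

**Lemma A.1.** If $f$ is a polynomial of degree at most $l$ with $f(0)\ne0$, then
$$\int\log|f|\,d\omega\ge\log|f(0)|-l\gamma .$$

**Proof of Lemma A.1.** By factoring, it suffices to treat $f(x)=1-\zeta x$ with $\zeta$ complex. Symmetry gives
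$$\int\log|1-\zeta x|\,d\omega=\tfrac12E\log|W-\alpha^2\zeta^2|-\tfrac12E\log W .$$
The function $e^{i\varphi}(W-\alpha^2\zeta^2)$ is a quadratic in $e^{i\varphi}$ with constant term $(1-\alpha^2)/4$. Jensen's formula therefore gives
$$E\log|W-\alpha^2\zeta^2|\ge\log\frac{1-\alpha^2}4 .$$
The same formula gives $E\log W=\log\frac{(1+\alpha)^2}4$. Half the difference is at least $-\gamma$. ∎

**Lemma A.2.** Suppose that vectors in $\mathbb R[x]^\tau$ are built from constant vectors by real linear combinations and a total of at most $l$ multiplications by $x$. Then the determinant of any $\tau$ of them has degree at most $l$.

**Proof of Lemma A.2.** Let $V_j$ be the real vector space available after $j$ multiplications. Then $V_0=\mathbb R^\tau$, and $V_j=V_{j-1}+\mathbb R\,x\rho$ for some $\rho\in V_{j-1}$.

Expand a determinant with columns in $V_j$ by multilinearity. Terms containing the column $x\rho$ twice vanish. Every other term is a determinant with columns in $V_{j-1}$, or $x$ times such a determinant. The claim follows by induction. ∎

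## APPENDIX B. REPRESENTATION OF AN ARBITRARY FILTER

Consider the random system of Theorem 5.1 up to time $T$. The filter *receives* observation blocks and values of products with $A$. It *chooses* the arguments of those products and its estimates of the ring blocks.

**Lemma B.1.** If $D$ exceeds a suitable polynomial in $T$ and $k$, the run can be realized so that these vectors and the state blocks carry symbols in $\mathbb R[x]^S$ with the following properties.

(i) Each standardized noise block has its own coordinate vector as its symbol. The symbols of states and observations obey the system equations with $A$ replaced by $x$.

(ii) The symbol of $A\psi$ is $x$ times the symbol of $\psi$.

(iii) The symbol of a chosen vector is a real linear combination of symbols previously received or chosen, and of one new coordinate vector.

(iv) With probability at least $\frac12$, all pairs of these vectors $\psi,\psi'$, with symbols $\rho,\rho'$, satisfy
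$$|\psi-\psi'|^2\ge\frac D2\int|\rho-\rho'|^2\,d\omega .$$

**Proof of Lemma B.1.** Condition on the filter's private randomness. Write the standardized noise blocks as $O\xi_i$. The $\xi_i$ are independent standard Gaussian vectors, independent of $O$ and $X$. Put $\tilde\psi=O^\top\psi$. The symbols will satisfy
$$\tilde\psi=\sum_i\rho_i(X)\,\xi_i . \tag{B.1}$$
For states and observations this follows from the system equations.

List the vectors handled by the filter in order, as $\psi_1,\psi_2,\dots$. Condition on $X$, on the noise vectors $\xi_i$, and on the pairs $(\psi_i,\tilde\psi_i)$ for $i\le j$. By induction, $O$ is then uniform subject to $O\tilde\psi_i=\psi_i$ for $i\le j$. Indeed, if the next vector is received, $\tilde\psi_{j+1}$ is already determined, and we reveal its image under $O$. If it is chosen, $\psi_{j+1}$ is already determined, and we reveal its image under $O^\top$. Either operation preserves conditional uniformity.

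It follows that for a chosen vector, the component of $\tilde\psi_{j+1}$ orthogonal to $\tilde\psi_1,\dots,\tilde\psi_j$ is either zero or uniformly directed. Its direction can be generated by projecting a new independent Gaussian vector. Add that vector to the list of the $\xi_i$. This gives (B.1) and (i)-(iii).

We may draw in advance $S=\lceil2T(\tau+g+k)\rceil$ Gaussian vectors. All degrees are at most $M=\lceil2T(k+1)\rceil$.

Let $\phi_0,\dots,\phi_M$ be the orthonormal polynomials of $\omega$. A polynomial $f$ of degree at most $M$ satisfies, on any interval $I$, the Legendre inequality
$$\sup_If^2\le\frac{(M+1)^2}{|I|}\int_If^2\,dx .$$
Together with (A.1), this shows that on the support of $\omega$
$$\sum_j\phi_j^2\le\kappa:=2\pi(M+1)^2/\alpha .$$

The Gram matrix $\Gamma$ of the vectors $\phi_j(X)\xi_i/\sqrt D$ is an average of $D$ independent rank-one matrices with mean $I$. Hence
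$$E\|\Gamma-I\|_F^2\le3S^2\kappa^2/D .$$
If $D\ge24S^2\kappa^2$, then $\Gamma\succeq\frac12I$ with probability at least $\frac12$. On this event the inequality in (iv) holds simultaneously for all polynomials of degree at most $M$. It therefore holds however the filter selects their coefficients. ∎
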